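\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\Ph}{P_{\rm h}}
\newcommand{\Pv}{P_{\rm v}}
\newcommand{\gb}{\gamma_{\rm b}}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limiting Convergence Rate of Gradient Descent\\ for Random Low-Rank Symmetric Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a solution, factorized gradient descent for matrix completion converges at a linear rate that Vu and Raich expressed as the spectral radius of an $n^2\times n^2$ matrix. They asked how this rate depends on the dimension $n$, the rank $r$ and the sampling probability $p$ when the problem is random. We determine its limit for Gaussian factors and step sizes of the standard order. The result allows an arbitrary spectrum, every rank up to $n^{o(1/\log\log n)}$, and every $p$ down to the identifiability limit $np=\max(2r,\log n)$. The rate is set by a competition between the edge of the bulk spectrum of the Hessian and slow modes attached to poorly observed rows. For small rank it is the root of an explicit cubic. For isotropic factors with rank of order $\log n$, we compute the full phase diagram, including the transition at which the rate leaves the Marchenko--Pastur edge. The proof rests on a local-to-global principle that turns positivity on small sets of rows into a sharp bound for the whole Hessian.
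\end{abstract}

\section{Introduction}

An $n\times n$ positive semidefinite matrix $M$ of small rank $r$ is described by about $nr$ numbers. Matrix completion seeks to recover it from a comparably small set of entries \cite{CR}. In large problems one usually writes $M=XX^\top$ and runs gradient descent on $X$. Linear convergence under random sampling was proved in \cite{SL,MWCC}, and recent non-convex algorithms succeed with $O(nr\log n)$ samples or slightly more \cite{Har,CLY}. These results bound the rate only up to constants, and they need at least a large multiple of $nr\log n$ samples.

Vu and Raich \cite{VR} found the exact local rate on each individual instance. It is the spectral radius $\rho(H)$ of a matrix built from $M$, the sampling set and the step size. They left open how $\rho(H)$ behaves under a statistical model, and proposed to relate it to the rank, the dimension and the number of samples through random matrix theory. For iterative hard thresholding, with rank proportional to $n$ and a constant fraction of entries observed, Vu, Chunikhina and Raich \cite{VCR} obtained such a formula under additional assumptions. It is the edge of a limiting spectral distribution; see also \cite{Kun}. A limiting distribution, however, does not detect isolated eigenvalues, and one isolated eigenvalue can decide the rate.

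In this paper we solve the problem for low rank, at all sampling rates down to the identifiability limit. Theorem~\ref{thm} shows that
\[
\rho(H)=1-\eta p\lambda_r\,(\gamma_*+o(1)),
\]
where $\eta$ is the step size, $\lambda_r$ is asymptotically the least non-zero eigenvalue of $M$, and $\gamma_*\in[0,1]$ is given by a deterministic one-dimensional maximization. Replacing the Hessian by its mean would predict $\gamma_*=1$. For bounded rank and $np=\xi\log n$, the true limit is
\[
8\sin^3\bigl(\tfrac13\arcsin(1-1/\xi)\bigr).
\]
At twice the identifiability threshold this is about $0.042$, so convergence is $24$ times slower than predicted. For a flat spectrum and $np\gg\log n$, we get $\gamma_*=(1-\sqrt{2r/np})^2+o(1)$. Thus, for $r\gg\log n$, any fixed oversampling of the degrees of freedom gives a dimension-free rate. We also find the transition between these two behaviors.

The closest results on the random matrix side concern related operators. Non-degeneracy of the Hessian is an analogue of infinitesimal rigidity \cite{SC}. Peled and Peleg \cite{PP} showed that high-dimensional rigidity of a sparse random graph is limited by either the minimum degree or the number of edges. Their result concerns the rank of the rigidity matrix and gives no spectral gap. For scalar adjacency matrices of random graphs, the emergence of outliers at logarithmic degree was established by Alt, Ducatez and Knowles \cite{ADK} and by Tikhomirov and Youssef \cite{TY}; the Laplacian is treated in \cite{DR}. The Marchenko--Pastur law appears as the bulk spectrum of sparse block Laplacians in \cite{CKMZ}. Our operator has dependent blocks of growing size and a large kernel, and a single observation can change it by a constant fraction of its norm. To our knowledge, the limit of its spectral gap in this sparse regime has not been determined before.

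\section{Gradient Descent for Matrix Completion}

\textit{\textbf{Notations.}} We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. Limits are taken as $n\to\infty$, and \emph{whp} means with probability tending to one. The symbol $o_P(1)$ denotes convergence to zero in probability. The letters $c,c',K$ denote positive constants that may change from line to line and may depend on parameters declared fixed. A vector $v=(v_1,\dots,v_n)\in(\R^r)^n$ is identified with the $n\times r$ matrix $V$ whose rows are the $v_i$. An $r\times r$ matrix acts on $v$ block by block, and $\one_S$ is the projection onto the blocks in $S\subseteq[n]$. A matrix inequality holds \emph{on $S$} if it holds for vectors supported on $S$.

Let $\Omega\subseteq[n]^2$ be a symmetric sampling set, and let $\PO$ erase the entries outside $\Omega$. Gradient descent on $f(X)=\frac14\|\PO(XX^\top-M)\|_F^2$ is the iteration
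\begin{equation}\label{gd}
X^{k+1}=X^k-\eta\,\PO\bigl(X^k{X^k}^\top-M\bigr)X^k .
\end{equation}
Let $P$ be the orthogonal projection onto the symmetric matrices tangent at $M$ to the rank-$r$ matrices. The matrix $H$ of \cite{VR} represents the operator $P\mathcal AP$, where
\[
\mathcal A(E)=E-\eta\bigl(\PO(E)M+M\PO(E)\bigr).
\]
By \cite[Theorem 1]{VR}, if $\rho(H)<1$ and $X^0{X^0}^\top$ is close enough to $M$, then $X^k{X^k}^\top\to M$ at the asymptotic linear rate $\rho(H)$.

We study the following model. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Let $M=XX^\top$, where the rows $x_i$ of $X$ are independent $\mathcal N(0,\Lambda/n)$ vectors. Independently, each pair $i\le j$ is observed with probability $p$. Up to scaling, $\Lambda=I$ is the model of the experiment in \cite{VR}. All parameters may depend on $n$, subject to
\begin{equation}\label{range}
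d:=np\ge\max(2r,\log n),\qquad \log r=o(\log n/\log\log n).
\end{equation}
The first condition asks for roughly as many observations as degrees of freedom, and for enough observations to reach every row. The non-zero eigenvalues of $M$ are $(1+o_P(1))\lambda_j$. We place no bound on $\lambda_1/\lambda_r$.

\section{Local Convergence Analysis}

The limiting rate is described by two objects. The first accounts for the bulk of the spectrum, and the second for a single row.

\begin{definition}
Let $C=\lambda_r\Lambda^{-1}$, so that $0\prec C\preceq I$ and $C_{rr}=1$. For $0\le s<1$ put
\[
T_s=s(I-sC)^{-1},\qquad \varphi(s)=s-\frac2d\tr T_s .
\]
The bulk value is $\gb=\max_{0\le s<1}\varphi(s)$.
\end{definition}

\begin{definition}\label{def:row}
Let $k\sim\mathrm{Poisson}(d)$ and $z,y_1,y_2,\ldots\sim\mathcal N(0,I_r/d)$ be independent. Put
\[
D=\sum_{a=1}^ky_ay_a^\top,\qquad Y=\min\{v^\top Dv:\ v\in\R^r,\ v^\top Cv=1\}.
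\]
Call $s\in[0,1)$ admissible if $\Pb\bigl(Y-z^\top T_sz<\varphi(s)\bigr)\le 1/n$, and let
\[
\gamma_*=\sup\{\varphi(s):\ s\text{ admissible}\}.
\]
\end{definition}

Since $s=0$ is admissible, $0\le\gamma_*\le\gb\le1$. Our main result is the following.

\begin{theorem}\label{thm}
Assume \eqref{range} and $0<\eta\le1/(20p\lambda_1)$. Then
\[
\frac{1-\rho(H)}{\eta p\lambda_r}-\gamma_*\longrightarrow0\qquad\text{in probability}.
\]
\end{theorem}

To evaluate $\gamma_*$ in the critical window we need a rate function.

\begin{definition}
For $0<\alpha<1/2$ put $s_\alpha=1-\sqrt{2\alpha}$. For $0<s\le s_\alpha$ let
\[
\Psi_\alpha(s)=\min_{\kappa\ge0,\ q\ge1}\Bigl\{\kappa\log\kappa-\kappa+1+\frac\alpha2(q-1-\log q)+I_\kappa\Bigl(s+\frac{\alpha s(q-2)}{1-s}\Bigr)\Bigr\}.
\]
Here $I_\kappa(y)=0$ if $\sqrt\kappa\le\sqrt\alpha+\sqrt y$, and otherwise
\[
I_\kappa(y)=\int_y^{(\sqrt\kappa-\sqrt\alpha)^2}\frac{\sqrt{(\kappa+\alpha-x)^2-4\kappa\alpha}}{2x}\,dx .
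\]
Set $\xi_0(\alpha)=1/(1-\alpha+\alpha\log\alpha)$ and $\xi_1(\alpha)=1/\Psi_\alpha(s_\alpha)$.
\end{definition}

\begin{corollary}\label{cor}
Assume \eqref{range}.
\begin{enumerate}
\item[(a)] If $d/\log n\to\infty$, then $\gamma_*=\gb+o(1)$. For $\Lambda=I$ we have $\gb=(1-\sqrt{2r/d})^2$.
\item[(b)] If $r=o(\log n)$ and $d/\log n\to\xi<\infty$, then $\gamma_*\to8\sin^3\bigl(\frac13\arcsin(1-1/\xi)\bigr)$, whatever $\Lambda$ is.
\item[(c)] Let $\Lambda=I$, $r/d\to\alpha\in(0,1/2)$ and $d/\log n\to\xi<\infty$. Then $\xi_0<\xi_1<\infty$, and
\[
\gamma_*\to\begin{cases}
0,&\xi\le\xi_0,\\
s_*-2\alpha s_*/(1-s_*),&\xi_0<\xi<\xi_1,\\
(1-\sqrt{2\alpha})^2,&\xi\ge\xi_1,
\end{cases}
\]
where $s_*$ is the unique solution of $\Psi_\alpha(s_*)=1/\xi$. In the middle phase the limit lies strictly between the other two values. In that phase, whp some set of at most $n^{1-c}$ rows carries at least a fraction $(\gb-\gamma_*)/3$ of the squared norm of every slowest mode of the Hessian of $f$.
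\end{enumerate}
\end{corollary}

\begin{remark}
At $\xi=\xi_0$ the least observed row has about $r$ entries. As $\alpha\to1/2$, $\xi_0$ tends to $2/(1-\log2)$, the constant found for rigidity in \cite{PP}. The middle phase is wide. For $\alpha=1/8$ we have $\xi_0<2$, while the choice $q=1$, $\kappa=\frac12+\frac{\sqrt3}4$ shows that $\xi_1>400$.
\end{remark}

\begin{remark}
Theorem~\ref{thm} also holds for $M=U\Lambda U^\top$ with $U$ Haar distributed, provided $r\lambda_1/\lambda_r=o(n)$. Indeed, one may take $U\Lambda^{1/2}=XE$ with $E=\Lambda^{-1/2}(\Lambda^{-1/2}X^\top X\Lambda^{-1/2})^{-1/2}\Lambda^{1/2}$, and then $\|E-I\|=o_P(1)$. The two Hessians are congruent through $E$, so their eigenvalues agree up to factors $1+o_P(1)$.
\end{remark}

The proof begins by passing from $H$ to the Hessian. The Hessian of $f$ at $X$ is positive semidefinite and vanishes on $\mathcal K=\{XA:A^\top=-A\}$. Define $\mu$ so that $p\lambda_r\mu$ is its smallest eigenvalue on $\mathcal K^\perp$. The corresponding eigenvectors are the \emph{slowest modes}.

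Put $z_i=(p\Lambda)^{-1/2}x_i\sim\mathcal N(0,I/d)$, and let $Z$ have rows $z_i$. For a direction $\Delta$ with rows $\Delta_i$, put $v_i=(p\Lambda)^{1/2}\Delta_i$. The Rayleigh quotient of the Hessian at $\Delta$ is $p\lambda_r\,v^\top Lv/v^\top Cv$, where
\[
v^\top Lv=\sum_{i<j,\ (i,j)\in\Omega}\ip{a_{ij}}v^2+2\sum_{(i,i)\in\Omega}\ip{v_i}{z_i}^2,
\qquad \ip{a_{ij}}v=\ip{v_i}{z_j}+\ip{v_j}{z_i}.
\]
We regard $\Omega$ as a graph whose vertices are the rows. Let $\Pv$ be the orthogonal projection onto $\{ZA:A^\top=-A\}$, and let $\Ph=I-\Pv$. All lemmas, and Corollary~\ref{cor}, are proved in the Appendix.

\begin{lemma}\label{lem:red}
The following statements hold whp.
\begin{enumerate}
\item[(a)] All degrees are at most $3d$, $\max_i|z_i|^2\le6$, $\|L\|\le36$ and $p\|Z\|^2\le2$. Moreover $\|\Pv\one_S\|^2\le|S|\,n^{-1+o(1)}$ for all $S$, and
\begin{equation}\label{full}
p\sum_{i<j}a_{ij}a_{ij}^\top\succeq\Ph-o(1)I .
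\end{equation}
\item[(b)] If $L\succeq tC$ on the range of $\Ph$, then $\mu\ge t$. If $v\neq0$ is supported on at most $\sqrt n$ vertices, then $\mu\le(1+o(1))\,v^\top Lv/v^\top Cv$. Also $\mu\le1+o(1)$.
\item[(c)] If $\eta\le1/(20p\lambda_1)$, then $\rho(H)=1-\eta p\lambda_r\mu$.
\item[(d)] If $d\ge r\log^3n$, then $\mu=1+o(1)$ and $\gamma_*=1+o(1)$.
\end{enumerate}
\end{lemma}

It remains to prove that $\mu-\gamma_*=o_P(1)$ when $d<r\log^3n$, which we assume in all later lemmas. By \eqref{range} we can choose an integer $\ell=\ell(n)$ with
\begin{equation}\label{ell}
\ell/\log\log n\to\infty,\qquad d^{\ell}=n^{o(1)} .
\end{equation}

\subsection{A challenge of bounding the smallest eigenvalue}

The summands $a_{ij}a_{ij}^\top$ of $L$ have norm about $2r/d$. The matrix Chernoff inequality is sharp only when these norms are $o(1/\log n)$, and here they can be of order one. Nor is it enough to examine the diagonal blocks of $L$. When one row moves, its neighbors also move and absorb part of the residual. We account for this through the elementary inequality
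\begin{equation}\label{split}
(x+y)^2\ge\frac{x^2}{1+\tau}-\frac{y^2}{\tau}\qquad(\tau>0),
\end{equation}
which divides an observation between its two endpoints. The right value of $\tau$ depends on the row, and it produces the term $z^\top T_sz$ in Definition~\ref{def:row}.

To use this inequality we need some slack in the definition of $\gamma_*$. The next two lemmas provide it.

\begin{lemma}\label{lem:steep}
For each $\epsilon>0$ there is $c>0$ such that the following hold for large $n$, every deterministic $T\succeq0$ and every $x\in[0,1]$, with $W=Y-z^\top Tz$.
\begin{enumerate}
\item[(a)] If $\Pb(W<x+\epsilon)\le1/n$, then $\Pb(W<x\text{ or }\lambda_{\min}(D)<c)\le n^{-1-c}$.
\item[(b)] If $\Pb(W<x)\ge1/n$, then $\Pb(W<x+\epsilon)\ge n^{-1+c}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:par}
Fix $\epsilon\in(0,1/2)$, and let $s=s(n)$ satisfy $\liminf\varphi(s)>0$. For a fixed $\delta>0$ put
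\begin{gather*}
t=(1-\epsilon)^2\varphi(s),\qquad R=T_{(1-\epsilon)s}/t,\qquad g=\tr R/d,\\
N=tC+\delta I,\qquad\theta=\frac1{1+2g+4\delta},\qquad\tau(y)=y^\top Ry+\delta .
\end{gather*}
Then $\|R\|=O(1)$, and if $\delta$ is small enough,
\begin{equation}\label{A1}
\theta I-N\succeq R^{-1}+4\delta I .
\end{equation}
If $s$ is also admissible, then for small enough $\delta$,
\begin{equation}\label{A2}
\Pb\bigl(D\not\succeq(1+\tau(z))(N+\delta I)\bigr)\le n^{-1-c}.
\end{equation}
\end{lemma}

\subsection{Integrating local estimates}

We keep the parameters of Lemma~\ref{lem:par} and reveal the observations gradually. Give each pair $i<j$ an independent uniform label in $[0,1]$. For $0\le u\le1$, let $\mathcal G_u$ consist of the pairs with label at most $up$, so that $\mathcal G_1$ is $\Omega$ without its loops. Put $L_u=\sum_{ij\in\mathcal G_u}a_{ij}a_{ij}^\top\preceq L$. The observations not yet revealed will be represented by the term $(1-u)\theta I$. The \emph{star} of a vertex $i$ has center $z_i$, and its leaves are the vectors $z_j$ of the neighbors of $i$.

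\begin{definition}
Put $w=1/(1+g+2\delta)$. A star with center $z$ and leaves $y_1,\dots,y_k$ is $u$-typical if $\tau(z)\le g+2\delta$ and, for all $J\subseteq F\subseteq[k]$ with $|J|\le5$ and $|F|\le\ell$,
\begin{equation}\label{typ}
w\sum_{a\notin F}y_ay_a^\top+(1-u)\theta I-N\succeq2\delta I+\sum_{a\in J}\frac{y_ay_a^\top}{\tau(y_a)} .
\end{equation}
Let $\B_u$ be the set of vertices whose star in $\mathcal G_u$ is not $u$-typical. A set $S\subseteq[n]$ is small if $|S|\le n/d^3$.
\end{definition}

\begin{lemma}\label{lem:typ}
Consider a star with $\mathrm{Bin}(n',up)$ leaves, where $n-\ell\le n'\le n$, whose center and leaves are independent $\mathcal N(0,I/d)$ vectors. It is $u$-typical with probability at least $1-e^{-cd}$. The same holds after adding one deterministic leaf of squared norm at most $6$.
\end{lemma}

In \eqref{typ} a vertex pays for the negative terms of \eqref{split} on five edges at once. This is possible because its leaves are nearly orthogonal. It lets us treat every small set, whether or not it contains cycles.

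\begin{lemma}\label{lem:small}
Fix $u\in[0,1]$ and put $A=L_u+(1-u)\theta I-N+2\one_{\B_u}$. The following hold whp.
\begin{enumerate}
\item[(a)] $|\B_u|\le n^{1-c}$, and $A\succeq2\delta I$ on every small set.
\item[(b)] For all but $n^{2-c}$ pairs $i<j$, we have $A\succeq2\delta I+a_{ij}a_{ij}^\top/(2g+4\delta)$ on every small set.
\item[(c)] If \eqref{A2} holds, then $L_1-N\succeq\delta I$ on every small set.
\end{enumerate}
\end{lemma}

Positivity on small sets forces any remaining low eigenvector to spread out. The proof uses the polynomial approximation argument of \cite{DMS}.

\begin{lemma}\label{lem:spread}
Assume the bounds of Lemma~\ref{lem:red}(a). Let $A$ be symmetric with $\|A\|\le40$, with its off-diagonal blocks supported on $\Omega$, and with $A\succeq\delta I$ on every small set. Let $\hat A=A+\nu\Pv$ with $0\le\nu\le2$. Let $\Pi$ be the spectral projection of $\hat A$ for $(-\infty,\delta/2)$, and let $G$ be the inverse of $\hat A$ on the range of $I-\Pi$, extended by zero. For fixed $c>0$ and every $b$ supported on at most $n^{1-c}$ vertices,
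\[
|\Pi b|\le e^{-c'\ell}|b| .
\]
If also $A\succeq bb^\top/q$ on every small set for some $q>0$, then $b^\top Gb\le q+o(1)|b|^2$. Both bounds are uniform in $A$ and $b$.
\end{lemma}

By \eqref{ell}, the projected summands $\Pi a_{ij}a_{ij}^\top\Pi$ are smaller than any power of $1/\log n$. The exponential trace method \cite{AW,Tro} is therefore sharp on the range of $\Pi$. We combine it with a moving barrier, in the spirit of \cite{BSS,CT}, to pass from small sets to the whole space.

\begin{lemma}\label{lem:global}
Whp there is a set $\B$ of at most $n^{1-c}$ vertices such that
\begin{equation}\label{glob}
L_1-N+2\one_{\B}+2\Pv\succeq-o(1)I .
\end{equation}
If \eqref{A2} holds, or if $d/\log n\to\infty$, one can take $\B=\emptyset$.
\end{lemma}

\subsection{Asymptotic value of the linear convergence rate}

For the opposite bound we construct a slow direction near a single row. The construction follows the cavity recursion on a tree \cite{AAT} for a bounded number of steps.

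\begin{lemma}\label{lem:upper}
Suppose that $\gamma_*\to\gamma_0$, and fix $\epsilon>0$ with $\gamma_0+2\epsilon<1$. Along a subsequence, whp there is a non-zero $v$ supported on $n^{o(1)}$ vertices with $v^\top Lv\le(\gamma_0+4\epsilon)\,v^\top Cv$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:red}(c) we must show that $\mu-\gamma_*=o_P(1)$. If this fails, there are $\epsilon_0>0$ and a subsequence along which $\Pb(|\mu-\gamma_*|>\epsilon_0)>\epsilon_0$ and $\gamma_*\to\gamma_0$. By Lemma~\ref{lem:red}(d) we may assume $d<r\log^3n$.

If $\gamma_0>0$, choose admissible $s$ with $\varphi(s)\to\gamma_0$. By Lemmas~\ref{lem:par} and~\ref{lem:global}, whp $L\succeq tC$ on the range of $\Ph$. Lemma~\ref{lem:red}(b) then gives $\mu\ge(1-\epsilon)^2\gamma_0-o(1)$ whp. This bound is trivial if $\gamma_0=0$.

If $\gamma_0<1$, Lemmas~\ref{lem:upper} and~\ref{lem:red}(b) give $\mu\le\gamma_0+4\epsilon+o(1)$ whp along a further subsequence. If $\gamma_0=1$, this follows from $\mu\le1+o(1)$. For small $\epsilon$ the two bounds give a contradiction.
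\end{proof}

\section{Conclusion and Future Work}

We have expressed the local rate of \eqref{gd} on random instances in terms of the dimension, the rank, the sampling probability and the spectrum. When $np\gg\log n$, the rate is given by the bulk value $\gb$. When $np$ is of order $\log n$, it can be decided by a few unfavorable rows, and Corollary~\ref{cor} gives it explicitly for small rank and for a flat spectrum.

Several questions are not covered. Step sizes near the stability limit require the largest eigenvalue of the Hessian, which we bound only up to a constant. Ranks that are a power of $n$ violate \eqref{ell}. We also do not estimate the size of the basin of attraction or treat rectangular matrices.

\section{Appendix}

We use Chernoff bounds, Gaussian concentration and the Hanson--Wright inequality freely \cite{Ver}. We also use that a $k\times r$ standard Gaussian matrix $\Xi$ satisfies $\bigl||\Xi v|-\sqrt k\bigr|\le\sqrt r+x$ for all unit vectors $v$, with probability at least $1-2e^{-x^2/2}$. Recall that $d\ge\log n$, so $e^{-cd}\le n^{-c}$.

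\subsection{Proof of Lemma~\ref{lem:red}}

(a) A given degree exceeds $3d$ with probability at most $(e^2/27)^d\le n^{-1.29}$. The Gaussian bounds then give, whp and for all $i$,
\[
|z_i|^2\le\frac{(\sqrt r+\sqrt{3\log n})^2}d\le6,\qquad
\Bigl\|\sum_{j:(i,j)\in\Omega}z_jz_j^\top\Bigr\|\le(2\sqrt3+2^{-1/2})^2\le18,
\]
as well as $\|pZ^\top Z-I\|=o(1)$. Since $(x+y)^2\le2x^2+2y^2$, we get $\|L\|\le36$. The projection $P_Z$ onto the column space of $Z$ satisfies
\begin{equation}\label{PZ}
\|P_Z\one_S\|^2\le2p\sum_{i\in S}|z_i|^2\le|S|\,n^{-1+o(1)} .
\end{equation}
The matrices in $\mathcal K$ and in the range of $\Pv$ have their columns in this space. This gives the bound on $\Pv\one_S$. Next,
\[
p\sum_{i<j}\ip{a_{ij}}v^2=\frac p2\|VZ^\top+ZV^\top\|_F^2-2p\sum_i\ip{v_i}{z_i}^2 .
\]
The last term is $o(1)|v|^2$. The first is unchanged when $v$ is replaced by $\Ph v$. After this replacement $Z^\top V$ is symmetric, and the term equals $p\|VZ^\top\|_F^2+p\|Z^\top V\|_F^2$. This proves \eqref{full}.

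(b) The number $p\lambda_r\mu$ is the $(\binom r2+1)$-th smallest eigenvalue of the Hessian, and the range of $\Ph$ has codimension $\binom r2$. The first claim follows from the Courant--Fischer theorem. For the second, project the direction $\Delta$ corresponding to $v$ onto $\mathcal K^\perp$. This preserves the Hessian form, and by \eqref{PZ} it changes the norm by a factor $1-o(1)$. Taking $v_1=e_r$ and all other blocks zero gives $\mu\le1+o(1)$ whp.

(c) The map $\mathcal J\Delta=\Delta X^\top+X\Delta^\top$ is an isomorphism from $\mathcal K^\perp$ onto the range of $P$. The Hessian is $\mathcal H\Delta=\PO(\mathcal J\Delta)X$, so $\mathcal A\mathcal J=\mathcal J(I-\eta\mathcal H)$. Hence $\rho(H)=\max|1-\eta\nu|$ over the eigenvalues $\nu$ of $\mathcal H$ on $\mathcal K^\perp$. By (a) and (b), $\nu_{\min}+\nu_{\max}\le(37+o(1))p\lambda_1\le2/\eta$. The maximum is therefore $1-\eta\nu_{\min}$.

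(d) The matrix Chernoff inequality \cite{Tro} concerns independent positive semidefinite $m\times m$ matrices of norm at most $b$ whose means sum to at least $\nu I$. It states that their sum is at least $(1-\epsilon)\nu I$, except with probability $me^{-\epsilon^2\nu/(2b)}$. Condition on $Z$ and apply it on the range of $\Ph$. Here $b=O((r+\log n)/d)=o(1/\log n)$, so \eqref{full} and (b) give $\mu=1+o(1)$.

For fixed $s<1$ we have $\varphi(s)=s-o(1)$. With probability $1-o(1/n)$, we also have $Y\ge\lambda_{\min}(D)\ge1-o(1)$ and $z^\top T_sz=o(1)$. Thus $s$ is admissible for large $n$, and $\gamma_*\to1$.\qed

\subsection{Proof of Lemma~\ref{lem:steep}}

For $k\ge r$, a $k\times r$ standard Gaussian matrix satisfies
\[
\Pb(\sigma_{\min}\le y)\le\bigl(ey\sqrt k/(k-r+1)\bigr)^{k-r+1};
\]
see \cite[Proposition A.3]{HMT}, the case $r=1$ being a chi-square bound. Also $Y\le D_{rr}$. Hence there are $K,c_0>0$ such that, outside an event of probability $n^{-2}$,
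\begin{equation}\label{tame}
k\le Kd,\qquad Y\le K,\qquad\text{and either }k\le r+\epsilon d/4\text{ or }D\succeq c_0I .
\end{equation}
Let $\mathcal F$ be the intersection of \eqref{tame} with $\{W<x\text{ or }\lambda_{\min}(D)<c_0\}$. Since $d=n^{o(1)}$, both claims follow once we show, for a constant $\varrho<1$, that
\begin{equation}\label{power}
\Pb(W<x+\epsilon)\ge d^{-O(1)}\,\Pb(\mathcal F)^{\varrho}.
\end{equation}

Let $\pi$ be the Poisson mass function. Choose $k_0\le Kd$ with $\pi(k_0)f_0\ge\Pb(\mathcal F)/(Kd+1)$, where $f_0=\Pb(\mathcal F\mid k=k_0)$. Put $k_1=\lceil\varrho k_0+(1-\varrho)d\rceil$. Log-concavity of $y\mapsto e^{-d}d^y/\Gamma(y+1)$ gives $\pi(k_1)\ge d^{-O(1)}\pi(k_0)^\varrho$. It therefore suffices to show that $f_1:=\Pb(W<x+\epsilon\mid k=k_1)\ge f_0^\varrho/16$ when $\varrho$ is close to $1$.

Suppose first that $k_0\le r+\epsilon d/4$, so that $k_1\le r+\epsilon d/2$. We have $W\le Y\le\min\{v^\top Dv:\ip v{e_r}=1\}$. Given $k=k_1$, this minimum is distributed as $\chi^2_{(k_1-r+1)_+}/d$. Hence $f_1\to1$.

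Suppose now that $k_0>r+\epsilon d/4$. Form the correlated copy $z'=\varrho z+\sqrt{1-\varrho^2}\,\tilde z$ with $\tilde z$ an independent copy of $z$, and form $y_a'$ in the same way. Compute $Y,W$ from $k_0$ original leaves and $Y',W'$ from $k_1$ primed leaves. Condition on $z,y_1,\dots,y_{k_0}$ in $\mathcal F$. Then $W<x$, and the minimizer $v$ defining $Y$ has $|v|^2\le K/c_0$. Testing with $v$ gives $\sqrt{Y'}\le\sqrt Y+\zeta$, where
\[
\E\zeta^2\le\frac{|v|^2}d\bigl((1-\varrho^2)k_0+(k_1-k_0)_+\bigr)=O(1-\varrho)+o(1).
\]
For $\varrho$ close to $1$, it follows that $Y'\le Y+\epsilon/2$ with probability at least $1/2$. Independently, the symmetry of $\tilde z$ gives $z'^\top Tz'\ge\varrho^2z^\top Tz$ with probability at least $1/2$. On both events,
\[
W'\le\varrho^2W+(1-\varrho^2)K+\epsilon/2<x+\epsilon .
\]
Gaussian hypercontractivity \cite[Chapter 11]{OD} states that $\varrho$-correlated Gaussian vectors fall in sets of measures $f_0$ and $f_1$, respectively, with probability at most $(f_0f_1)^{1/(1+\varrho)}$. Thus $f_0/4\le(f_0f_1)^{1/(1+\varrho)}$, which gives $f_1\ge f_0^\varrho/16$ and proves \eqref{power}.\qed

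\subsection{Proof of Lemma~\ref{lem:par}}

Put $\theta_0=\varphi(s)/s\le1$ and $\theta_1=(1-\epsilon)\theta_0$. Both are at least $t$. We have $R^{-1}=\theta_1I-tC$ and $\|R\|\le1/(\epsilon t)$. Moreover
\[
g\le\frac{\tr(I-sC)^{-1}}{\theta_1d}=\frac{1-\theta_0}{2\theta_1},\qquad\text{so}\qquad
\frac1{1+2g}\ge\frac{\theta_1}{1-\epsilon\theta_0}\ge\theta_1+\epsilon t^2 .
\]
Since $\theta\ge1/(1+2g)-4\delta$, inequality \eqref{A1} holds when $9\delta\le\epsilon t^2$.

Let $s$ be admissible. Apply Lemma~\ref{lem:steep}(a) with $T=T_s\succeq tR$ and $x=(1-\epsilon)\varphi(s)\ge t+\epsilon t$, noting that $\varphi(s)-x$ is bounded away from zero. Take $\delta\le\epsilon/2$. Outside an event of probability $n^{-1-c}$, we have $|z|^2\le6$, $D\succeq cI$, and $Y\ge t(1+\tau(z))+\epsilon t/2$. Then $\tau(z)$ is bounded, so $(1-c')Y\ge t(1+\tau(z))$. Here $c$ and $c'$ do not depend on $\delta$. Hence
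\[
D=(1-c')D+c'D\succeq(1+\tau(z))\,tC+cc'I,
\]
which gives \eqref{A2} for small $\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:typ}}

With probability $1-e^{-cd}$, the number of random leaves lies in $[(u-\delta/4)d,3d]$, we have $z^\top Rz\le g+\delta$, and $|y_a^\top Ry_b|\le\delta/4$ for all $a\ne b$. Condition on the number of leaves. There are $d^{O(\ell)}=e^{o(d)}$ choices of $(J,F)$, so it suffices to treat one of them.

Condition also on the leaves in $J$, assuming that they satisfy the last bound, and put $E=\sum_{a\in J}y_ay_a^\top/\tau(y_a)$. The off-diagonal part of the Gram matrix $(y_a^\top Ry_b)_{a,b\in J}$ has norm at most $\delta$. The Gram matrix is therefore at most $\mathrm{diag}(\tau(y_a))$, which is equivalent to $E\preceq R^{-1}$. Put $Q=R^{-1}-E+\delta I$. By \eqref{A1}, $\delta I\preceq Q\preceq I$. Since $E$ has rank at most $5$,
\[
h:=\tr Q^{-1}/d\le g+5/(\delta d),\qquad\text{so}\qquad 1/w+h\le1/\theta .
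\]

Let the rows of $\Xi$ be the $k'\ge(u-\delta/2)d$ random leaves outside $F$. Gordon's theorem \cite{Gor} states that, for a closed subset $\mathcal T$ of the unit sphere with Gaussian width $\mathrm w(\mathcal T)$,
\[
\Pb\Bigl(\min_{v\in\mathcal T}\sqrt d\,|\Xi v|\le\sqrt{k'}-1-\mathrm w(\mathcal T)-x\Bigr)\le e^{-x^2/2}.
\]
The set $\{|v|=1,\ |Q^{1/2}v|\le b\}$ has width at most $b\sqrt{dh}$. Apply the theorem for $b$ in a grid of $[0,1]$ with small fixed mesh $\delta'$. With probability $1-e^{-cd}$, every unit vector $v$ satisfies
\[
\sqrt{k'/d}-O(\delta')\le|\Xi v|+\sqrt h\,|Q^{1/2}v|\le\sqrt{(1/w+h)\bigl(w|\Xi v|^2+v^\top Qv\bigr)} .
\]
For small $\delta'$ this gives $w\Xi^\top\Xi+Q\succeq(u\theta-\delta)I$. By \eqref{A1},
\[
w\Xi^\top\Xi+(1-u)\theta I-N-E\succeq w\Xi^\top\Xi+Q+(3\delta-u\theta)I\succeq2\delta I .
\]
This implies \eqref{typ}.\qed

\subsection{Proof of Lemma~\ref{lem:small}}

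The bound on $|\B_u|$ follows from Lemma~\ref{lem:typ} and Markov's inequality. We need two further properties that hold whp.

First, every small set $S$ spans at most $2|S|$ edges. Indeed, the expected number of violating sets of size $m$ is at most $\binom nm\binom{\lfloor m^2/2\rfloor}{2m}p^{2m}\le(Kd^2m/n)^m\le(K/d)^m$.

Second, every vertex has at most $m:=\lfloor\ell/2\rfloor$ neighbors in $\B_u$. Say that two neighbors of $i$ \emph{conflict} if they are adjacent or share a neighbor other than $i$. Two conflicting pairs at the same vertex create a subgraph on at most seven vertices with more edges than vertices. This has probability $O(d^8/n)$. It thus suffices to exclude $m$ atypical neighbors with no conflict among them. Fix $i,j_1,\dots,j_m$, and condition on the edges $ij_a$ and on $z_i$ with $|z_i|^2\le6$. The numbers of neighbors of the $j_a$ outside $\{i,j_1,\dots,j_m\}$ are independent binomials. Without conflicts, the stars of the $j_a$ share no vector except $z_i$. By Lemma~\ref{lem:typ}, the expected number of configurations to be excluded is at most $n(de^{-cd})^m=o(1)$.

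Now let $v$ be supported on a small set $S$. By the first property, we can repeatedly remove from $S$ a vertex with at most four remaining neighbors. Call those neighbors its \emph{parents}. Let $F_i$ consist of the parents of $i$ and its neighbors in $\B_u$, so that $|F_i|\le\ell-1$.

Consider an edge inside $S$ on which $i$ is the parent of $j$. If $j\in\B_u$, discard it. Otherwise apply \eqref{split} with $x=\ip{v_i}{z_j}$, $y=\ip{v_j}{z_i}$ and $\tau=\tau(z_i)$. An edge from $i\in S$ to $j\notin S$ contributes exactly $\ip{v_i}{z_j}^2$. Summing, we obtain
\begin{equation}\label{local}
v^\top L_uv\ge\sum_{i\in S}\Biggl[\sum_{j\sim i,\ j\notin F_i}\frac{\ip{v_i}{z_j}^2}{1+\tau(z_i)}
-1_{\{i\notin\B_u\}}\sum_{j\text{ parent of }i}\frac{\ip{v_i}{z_j}^2}{\tau(z_j)}\Biggr].
\end{equation}

(a) For $i\notin\B_u$, use $1/(1+\tau(z_i))\ge w$ and \eqref{typ}, with $F=F_i$ and $J$ the set of parents. For $i\in\B_u$, the bracket is non-negative, and $2I-N\succeq2\delta I$ by \eqref{A1}.

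(b) Consider non-adjacent $i,j\notin\B_u$ such that each of their stars remains typical when the center of the other is added as a leaf. By Lemma~\ref{lem:typ} and Markov's inequality, whp all but $n^{2-c}$ pairs are of this kind. Including the new leaf in $J$ and $F$ improves the bound in (a) by
\[
\frac{\ip{v_i}{z_j}^2}{\tau(z_j)}+\frac{\ip{v_j}{z_i}^2}{\tau(z_i)}\ge\frac{\ip{a_{ij}}v^2}{2g+4\delta}.
\]

(c) Take $u=1$. The vertices outside $\B_1$ are handled as in (a). For the others, it suffices to show that whp, for every $i$ and every set $F$ of at most $\ell$ neighbors of $i$,
\[
\sum_{j\sim i,\ j\notin F}z_jz_j^\top\succeq(1+\tau(z_i))(N+\delta I).
\]
Given the edges from $i$ to $F$, the number of other neighbors is $\mathrm{Bin}(n-1-|F|,p)$. Its point masses up to $3d$ are $1+o(1)$ times those of $\mathrm{Poisson}(d)$. By \eqref{A2}, the expected number of violating pairs $(i,F)$ with $i$ of degree at most $3d$ is at most $2n\sum_{m\le\ell}d^mn^{-1-c}=o(1)$.\qed

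\subsection{Proof of Lemma~\ref{lem:spread}}

Let $S$ be the set of vertices within distance $\ell$ of the support of $b$. By \eqref{ell}, $|S|\le n^{1-c+o(1)}$. Thus $S$ is small, and $\|\Pv\one_S\|\le n^{-c/3}$. Let $A_S$ be the compression of $A$ to $S$. Its spectrum lies in $[\delta,40]$. For $m\le\ell$, the vector $A^mb$ is supported on $S$ and equals $A_S^mb$. Therefore
\begin{equation}\label{tele}
|\hat A^mb-A_S^mb|=\Bigl|\sum_{j<m}\hat A^{m-1-j}\,\nu\Pv A^jb\Bigr|\le2m\,42^mn^{-c/3}|b| .
\end{equation}
Apply this to the monomials of $\chi(x)=(1-x/42)^\ell$. Since $\ell=o(\log n)$,
\[
(1-\delta/84)^\ell\,|\Pi b|\le|\chi(\hat A)b|\le\bigl((1-\delta/42)^\ell+n^{-c/4}\bigr)|b| .
\]
This proves the first claim.

For the second, let $\psi(x)=1/\max(x,\delta/2)$. Approximate $\psi$ uniformly on $[-42,42]$ by polynomials and use \eqref{tele}. This gives
\[
b^\top Gb\le b^\top\psi(\hat A)b=b^\top A_S^{-1}b+o(1)|b|^2 .
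\]
Finally, $A_S\succeq bb^\top/q$ implies $b^\top A_S^{-1}b\le q$.\qed

\subsection{Proof of Lemma~\ref{lem:global}}

Let $\B(u)$ be the union of the sets $\B_{m\delta}$ over integers $m\ge0$ with $m\delta\le u$, and let $\B=\B(1)$. With $\beta=\log^2n$, define
\begin{gather*}
\hat A_u=L_u+(1-u)\theta\Ph-N+2\one_{\B(u)}+2\Pv,\\
\Phi_u=\tr e^{-\beta\hat A_u},\qquad \mathcal S_u=\beta^{-1}\log(1+\Phi_u),\qquad \Gamma_u=e^{-\beta\hat A_u}/(1+\Phi_u).
\end{gather*}
We have $\mathcal S_u\ge\max(0,-\lambda_{\min}(\hat A_u))$. By Markov's inequality, \eqref{glob} follows if $\E\mathcal S_1=o(1)$.

By \eqref{A1}, $\hat A_0\succeq0$, so $\mathcal S_0=o(1)$. Between jumps, $\mathcal S_u$ has derivative $\theta\tr(\Ph\Gamma_u)\le1$. It can only decrease when $\B(u)$ grows or an edge arrives. Each absent edge arrives at rate $p/(1-up)\ge p$. Let $\partial_{ij}\le0$ be the jump that the edge $ij$ would cause at time $u$. Compensating the jumps gives
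\begin{equation}\label{drift}
\E\mathcal S_1\le o(1)+\int_0^1\E\Bigl[\theta\tr(\Ph\Gamma_u)+p\sum_{ij\notin\mathcal G_u}\partial_{ij}\Bigr]du .
\end{equation}
The bracket is always at most $1$. We show that it is at most $o(1)$, uniformly in $u$, on the event where Lemma~\ref{lem:red}(a) holds and Lemma~\ref{lem:small}(a,b) holds at the finitely many times $m\delta$. This event has probability $1-o(1)$.

\emph{Step 1: good pairs.} Write $\hat A_u=A_u+(2-(1-u)\theta)\Pv$, where $A_u=L_u+(1-u)\theta I-N+2\one_{\B(u)}$. Then $A_u+\delta I$ dominates the matrix of Lemma~\ref{lem:small} at the last time $m\delta\le u$. Lemma~\ref{lem:spread} therefore applies to $A_u$, and we use its notation $\Pi,G$. Call a pair \emph{good} if it is absent from $\mathcal G_u$ and satisfies Lemma~\ref{lem:small}(b) at time $m\delta$. Call it \emph{bad} otherwise. There are at most $n^{2-c}$ bad pairs. For a good pair, $a=a_{ij}$ satisfies
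\[
\beta|\Pi a|^2=o(1),\qquad a^\top Ga\le q:=2g+4\delta+o(1).
\]

\emph{Step 2: the jump caused by a good pair.} Put $\zeta=(\log n)^{-1/2}$ and $b=\Pi a$. For any $v$, write $v'=(I-\Pi)v$. By Cauchy--Schwarz, $\ip a{v'}^2\le q\,v'^\top\hat A_uv'$. Inequality \eqref{split} with $\tau=q/(1-\zeta)$ gives
\[
\ip av^2\ge\theta'\ip bv^2-(1-\zeta)\,v'^\top\hat A_uv',\qquad\theta'=\frac1{1+\tau}=\theta-o(1).
\]
Consequently,
\[
\hat A_u+aa^\top\succeq\bigl(\hat A_u\Pi+\theta'bb^\top\bigr)+\tfrac12\zeta\delta\,(I-\Pi).
\]
The right side is block diagonal. Its second block contributes at most $nr\,e^{-\beta\zeta\delta/2}\le n^{-10}$ to the exponential trace. On the first block we use the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, together with $e^{-\beta\theta'bb^\top}=I-(1-o(1))\beta\theta'bb^\top$. The new value of $\Phi_u$ is thus at most
\[
\Phi_u-(\theta-o(1))\,\beta\,b^\top e^{-\beta\hat A_u}b+n^{-10}.
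\]
By concavity of the logarithm,
\begin{equation}\label{jump}
\partial_{ij}\le-(\theta-o(1))\,a_{ij}^\top\Pi\Gamma_u\Pi a_{ij}+n^{-10}.
\end{equation}

\emph{Step 3: bad pairs are negligible.} Let $S$ be the set of vertices that lie in more than $n^{1-c/2}$ bad pairs, so that $|S|\le2n^{1-c/2}$. For a unit vector $v$ in the range of $\Pi$, Lemma~\ref{lem:spread} gives $|\one_Sv|\le\|\Pi\one_S\|=o(1)$. Hence
\[
p\sum_{ij\text{ bad}}\ip{a_{ij}}v^2\le2p\sum_i\sum_{j:\ ij\text{ bad}}\ip{v_i}{z_j}^2
\le2p\|Z\|^2|\one_Sv|^2+12pn^{1-c/2}=o(1).
\]
We have $\tr\Gamma_u\le1$ and $\tr((I-\Pi)\Gamma_u)\le n^{-10}$. Summing \eqref{jump} over good pairs and using \eqref{full}, we obtain
\[
p\sum_{ij\notin\mathcal G_u}\partial_{ij}\le-\theta\tr(\Ph\Gamma_u)+o(1).
\]
The bracket in \eqref{drift} is therefore at most $o(1)$, and \eqref{glob} follows.

\emph{Step 4: removing $\B$.} If $d/\log n\to\infty$, then $\B$ is empty whp by Lemma~\ref{lem:typ}. Suppose instead that \eqref{A2} holds. By Lemma~\ref{lem:small}(c), Lemma~\ref{lem:spread} applies to $A=L_1-N$ with $\nu=2$. A unit eigenvector $v$ of $L_1-N+2\Pv$ with negative eigenvalue then has $|\one_\B v|=o(1)$. Evaluating \eqref{glob} at $v$ shows that this eigenvalue is at least $-o(1)$.\qed

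\subsection{Proof of Lemma~\ref{lem:upper}}

In this proof $t=\gamma_0+2\epsilon$. Consider a Galton--Watson tree with $\mathrm{Poisson}(d)$ offspring and independent $\mathcal N(0,I/d)$ labels $z_i$. Its root $o$ has label $z$, and the children of the root have labels $y_1,\dots,y_k$, as in Definition~\ref{def:row}. Define $L$ on the tree by the same formula as before, and put $\mathcal E(v)=v^\top(L-tC)v$. For $x\in\R^r$, let
\[
\omega_h(x)=\max\Bigl(0,\ \inf_v\bigl[(1+\ip x{v_o})^2+\mathcal E(v)\bigr]\Bigr)\in[0,1],
\]
where $v$ is supported on generations $0,\dots,h-1$. A deterministic sequence $\sigma\ge0$ with $\limsup\sigma<1$ is \emph{reached} if, for some fixed $h$ and every bounded deterministic sequence $x$,
\[
\omega_h(x)\le\bigl(1+x^\top T_\sigma x/t\bigr)^{-1}+o_P(1).
\]
The value $\sigma=0$ is reached, with $h=0$.

\emph{Step 1: extension from the root.} Suppose that $\sigma$ is reached. Let $\mathcal F$ be an event of probability at least $n^{-1+c}$ and let $v_o$ be a vector, both determined by $(k,z,D)$, with $v_o^\top Dv_o\le K$ on $\mathcal F$. We claim that, conditionally on $\mathcal F$, the vector $v_o$ extends to generations $0,\dots,h$ with
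\begin{equation}\label{ext}
\mathcal E(v)\le\frac{v_o^\top Dv_o}{1+z^\top T_\sigma z/t}-t\,v_o^\top Cv_o+o_P(1).
\end{equation}
Optimizing separately in the subtree of each child $a$ shows that the infimum of $\mathcal E(v)$ is at most
\[
\sum_a\omega_h^{(a)}(z)\ip{v_o}{y_a}^2-t\,v_o^\top Cv_o .
\]
For small $c'$, the events $\{|z|^2>6\}$ and $\{k<c'd\}$ have probability $o(n^{-1+c})$, so we may ignore them. Fix $\epsilon'>0$ and condition on $z$. The number of children with $\omega_h^{(a)}(z)>(1+z^\top T_\sigma z/t)^{-1}+\epsilon'$ is Poisson with mean $o(d)$, uniformly in $z$. It exceeds $\epsilon'd$ with probability $o(1/n)$.

Given $(k,z,D)$, the vector $(\ip{v_o}{y_a})_{a\le k}$ is uniform on a sphere of squared radius $v_o^\top Dv_o$, by rotation invariance. Whp its $\epsilon'd$ largest squared coordinates sum to at most a quantity that tends to zero with $\epsilon'$. Since $\omega_h^{(a)}\le1$, this proves \eqref{ext}.

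\emph{Step 2: a resolvent estimate.} Let $w\in[c,1]$ be deterministic, and suppose that $B:=wD-tC\succeq cI$ whp. We claim that there is a random $\sigma'$, lying in $(0,1-c']$ whp, such that for bounded deterministic $x$,
\begin{equation}\label{res}
x^\top B^{-1}x=x^\top T_{\sigma'}x/t+o_P(1),\qquad \sigma'=t/w+\tr T_{\sigma'}/d+o_P(1).
\end{equation}
Write $D=\Xi^\top\Xi$, where $\Xi$ has rows $y_a$. Put $Q=wI_k-w^2\Xi B^{-1}\Xi^\top$ and $\vartheta=\tr Q/d$. For a set $J$ of one or two columns, define $Q_J$ in the same way after deleting these columns from $\Xi$ and the corresponding rows and columns from $B$. Whp all these matrices have bounded norm, and $Q-Q_J$ has rank at most $2$. Given $k$, the matrix $Q_J$ is independent of the deleted columns $\Xi_J$. The Schur complement formula, the Hanson--Wright inequality and a union bound over $J$ give
\[
\bigl((B^{-1})_{JJ}\bigr)^{-1}=\Xi_J^\top Q_J\Xi_J-tC_{JJ}=\vartheta I-tC_{JJ}+o_P(1),
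\]
uniformly in $J$. The left side is at least $cI$, so $\vartheta\ge t+c/2$ whp. It follows that the largest entry of $E=B^{-1}-(\vartheta I-tC)^{-1}$ in absolute value is $o_P(1)$.

The law of $E$ is invariant under conjugation by diagonal sign matrices. Over uniform random signs, the second moment of $x^\top Ex$ is at most $3|x|^4\max_{i,j}E_{ij}^2$. Hence $x^\top Ex=o_P(1)$. Finally, since $wD=B+tC$,
\[
\vartheta=\frac wd\bigl(k-r-t\tr(B^{-1}C)\bigr)=w\Bigl(1-\frac\vartheta d\tr(\vartheta I-tC)^{-1}\Bigr)+o_P(1).
\]
With $\sigma'=t/\vartheta$ we have $(\vartheta I-tC)^{-1}=T_{\sigma'}/t$, and \eqref{res} follows.

\emph{Step 3: iteration.} We show that, along a subsequence, with probability at least $n^{-1+c}$ there is a non-zero $v$ on a fixed number of generations with
\begin{equation}\label{goal}
v^\top Lv\le(t+2\epsilon)\,v^\top Cv .
\end{equation}
Let $\bar s$ be the least solution of $\varphi(s)=t-\epsilon$, or $\bar s=1$ if there is none. Suppose that $\sigma\le\bar s$ is reached, and put $w=(1+\tr T_\sigma/(td))^{-1}$. Then $(1+z^\top T_\sigma z/t)^{-1}=w+o_P(1)$.

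If $\Pb(wY<t+\epsilon)$ does not tend to zero, pass to a subsequence on which it is bounded below. Apply \eqref{ext} on this event, with $v_o$ the minimizer defining $Y$. This gives $\mathcal E(v)\le\epsilon+o_P(1)$ and $v^\top Cv\ge1$, which proves \eqref{goal}.

Otherwise $wD\succeq(t+\epsilon)C$ whp. Since $d\ge2r$, we get $B\succeq\frac\epsilon{t+\epsilon}wD\succeq cI$ whp, so Step 2 applies. Substituting $\tr T_s/d=(s-\varphi(s))/2$ in \eqref{res} yields
\[
\sigma'-\sigma=2t-\varphi(\sigma)-\varphi(\sigma')+o_P(1).
\]
As $\varphi\le t-\epsilon$ below $\bar s$, whp $\sigma'\ge\min(\bar s,\sigma+\epsilon)$. Apply \eqref{ext} with $v_o=-B^{-1}x/(1+x^\top B^{-1}x)$. This gives $\omega_{h+1}(x)\le(1+x^\top B^{-1}x)^{-1}+o_P(1)$. Since $T_s$ increases with $s$, the value $\min(\bar s,\sigma+\epsilon)$ is reached.

After at most $\lceil1/\epsilon\rceil$ rounds, either \eqref{goal} has been proved or $\bar s$ is reached. In the latter case $\limsup\bar s<1$ and $\varphi(\bar s)=\gamma_0+\epsilon>\gamma_*$, so $\bar s$ is not admissible. By Lemma~\ref{lem:steep}(b), the event
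\[
\{Y<t+z^\top T_{\bar s}z,\ |z|^2\le6\}
\]
has probability at least $n^{-1+c}$. On this event, \eqref{ext} applied to the minimizer defining $Y$ gives $\mathcal E(v)\le o_P(1)$. This again proves \eqref{goal}.

\emph{Step 4: transfer to the graph.} Let $h$ be fixed and larger than the depth of the support in \eqref{goal}. Call a vertex \emph{successful} if its ball of radius $h$ in $\Omega$ is a tree without loops, with offspring numbers at most $3d$, that carries such a vector $v$. In the Galton--Watson tree, the restriction on offspring removes probability at most $n^{-1.2}$.

The trees in question have $n^{o(1)}$ vertices. A breadth-first exploration shows that each appears as the ball of a given vertex with $1+o(1)$ times its Galton--Watson probability. Likewise, two of them appear as disjoint balls of two given vertices with at most $1+o(1)$ times the product of these probabilities. Labels in disjoint balls are independent.

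The number $U$ of successful vertices therefore satisfies $\E U\ge n^{c/2}$. With probability $1-o(n^{-2})$ all degrees are at most $9d$, and then each ball meets only $n^{o(1)}$ others. Hence
\[
\E U^2\le(1+o(1))(\E U)^2+n^{o(1)}\E U+o(1),
\]
and $U>0$ whp by Chebyshev's inequality.\qed

\subsection{Proof of Corollary~\ref{cor}}

(a) By Lemma~\ref{lem:red}(d) we may assume $d<r\log^3n$. Since $0\le\gamma_*\le\gb$, we may also assume $\liminf\gb>0$. Apply Lemmas~\ref{lem:par} and~\ref{lem:global} with $s$ a maximizer of $\varphi$. As $\epsilon$ is arbitrary, $\mu\ge\gb-o_P(1)$. We already know that $\mu=\gamma_*+o_P(1)$, so $\gamma_*=\gb+o(1)$. For $C=I$, the maximum of $\varphi$ is attained at $s=1-\sqrt{2r/d}$ and has the stated value.

(b) For a unit vector $v$ and $b\ge0$,
\[
\E e^{-bd\,v^\top Dv/2}=\exp\bigl(-d(1-(1+b)^{-1/2})\bigr).
\]
By Cram\'er's theorem, $\Pb(v^\top Dv<y)=e^{-d(J(y)+o(1))}$ for $0<y<1$, where $J(y)=1-\frac32y^{1/3}+\frac12y$. The optimal $b$ is $y^{-2/3}-1$. Since $Y\le D_{rr}$, no $s$ with $\varphi(s)\ge y$ is admissible for large $n$ if $J(y)<1/\xi$.

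Conversely, fix $s\in(0,1)$ with $J(s)>1/\xi$. Then $\varphi(s)=s-o(1)$, $Y\ge\lambda_{\min}(D)$, and $z^\top T_sz\le s|z|^2/(1-s)$. For $b=s^{-2/3}-1$ we have $bs<1-s$, so
\[
\E e^{bd\,z^\top T_sz/2}\le\bigl(1-bs/(1-s)\bigr)^{-r/2}=e^{o(d)} .
\]
Apply Chernoff's bound at each point of an $\epsilon$-net of the unit sphere. The net has $e^{o(d)}$ points, and $\|D\|\le K$ except with probability $e^{-2d}$. This gives
\[
\Pb(Y-z^\top T_sz<s)\le e^{-d(J(s)-O(\epsilon)-o(1))}+e^{-2d},
\]
so $s$ is admissible for large $n$. Thus $\gamma_*$ tends to the solution of $J(y)=1/\xi$ in $[0,1)$. With $y^{1/3}=2\sin\psi$, this equation reads $\sin3\psi=1-1/\xi$.

(c) We use the large deviation principle for the least eigenvalue of a real Wishart matrix \cite{KP,GNR}. In our normalization, it states that for deterministic $k$ with $k/d\to\kappa>\alpha$ and fixed $y>0$,
\[
-d^{-1}\log\Pb(\lambda_{\min}(D)<y\mid k)\to I_\kappa(y).
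\]
By monotonicity in $k$, the limit is zero for $\kappa\le\alpha$. The variables $k/d$ and $q=d|z|^2/r$ satisfy large deviation principles at speed $d$, with rates $\kappa\log\kappa-\kappa+1$ and $\frac\alpha2(q-1-\log q)$. For bounded $q$, the event in Definition~\ref{def:row} is $\lambda_{\min}(D)<y(s,q)+o(1)$, where $y(s,q)=s+\alpha s(q-2)/(1-s)$. It is monotone in $k$ and in $q$. Summing over a fine grid of their values shows that its probability is $e^{-d(\Psi_\alpha(s)+o(1))}$.

The function $\Psi_\alpha$ is continuous on $(0,s_\alpha]$. It is positive, because $y(s,q)$ is strictly increasing in $s$ there and
\[
y(s_\alpha,1)=(1-\sqrt{2\alpha})(1-\sqrt{\alpha/2})<(1-\sqrt\alpha)^2 .
\]
It is also strictly decreasing. Indeed, at a minimizing pair $(\kappa,q)$, an increase of $s$ either lowers $I_\kappa$ or, if $I_\kappa=0$, lets $\kappa$ or $q$ move toward $1$. Since $I_\kappa(0+)=\infty$ for $\kappa>\alpha$, we have $\Psi_\alpha(0+)=1/\xi_0$. Thus $\xi_0<\xi_1<\infty$.

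A fixed $s\in(0,s_\alpha]$ is eventually admissible if $\Psi_\alpha(s)>1/\xi$, and eventually inadmissible if $\Psi_\alpha(s)<1/\xi$. If $s$ is inadmissible, so is every $s'\ge s$ with $\varphi(s')\ge\varphi(s)$. The limit of $\varphi$ is $s-2\alpha s/(1-s)$, which increases strictly up to its maximum at $s_\alpha$. This gives the three limits.

In the middle phase, apply Lemmas~\ref{lem:par} and~\ref{lem:global} with $s=s_\alpha$ and small $\epsilon$. Since $\Lambda=I$, a slowest mode $v$ with $|v|=1$ satisfies $\Pv v=0$ and $v^\top L_1v\le\mu$. By \eqref{glob}, whp
\[
2|\one_\B v|^2\ge t-\mu-o(1)\ge\tfrac23(\gb-\gamma_*).
\]
This proves the last claim.\qed

\end{document}
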